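\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}

\title{A short proof of optimal rates for differentially private\\ kernel learning with random projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy limits how accurately a function in a reproducing kernel Hilbert space can be learned. Lee, Park and Ahn showed that a Gaussian random projection followed by a private linear learner attains the minimax rate, for the squared loss and for Lipschitz-smooth losses under local strong convexity. We give a short proof that treats both losses at once. We regard the privacy noise as a change of the ridge penalty, and compare the output with the vector of least penalty that reproduces the leading eigencoefficients of the target exactly. No concentration of integral operators or of the empirical covariance is needed. Under a source condition of order $r$ and a capacity condition of order $\gamma$, the same proof improves the privacy term from $(n\epsilon)^{-4r/(4r+\gamma)}$ to $(n\epsilon)^{-4r/(2r+1+\gamma)}$. Up to logarithmic factors, this meets the lower bound for every $r\in[1/2,1]$.
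\end{abstract}

\section{Introduction}\label{sec:intro}
Differential privacy (DP), introduced by \citet{dwork}, requires that no single observation have much influence on the distribution of an algorithm's output. The noise that enforces it typically grows with the number of parameters, which is an obstacle for kernel methods.

\citet{lpa}, hereafter LPA, address this by using $M$ independent Gaussian processes as features and running a private linear learner on them. Their main theorem bounds the excess risk by
\begin{equation}\label{eq:lpa}
n^{-\frac{2r}{2r+\gamma}}+(n\epsilon)^{-\frac{4r}{4r+\gamma}},
\end{equation}
where $\gamma$ describes the eigenvalue decay and $r\in[1/2,1]$ the smoothness of the target. For the squared loss this is their Theorem~3 ($r=1/2$) and Theorem~11 (general $r$). For Lipschitz-smooth losses it is their Theorem~14.\footnote{Numbers refer to the version of LPA in which the source condition is treated in Section~7.} Their lower bound shows that the exponents are optimal when $r=1/2$.

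Their proof for the squared loss has more than a dozen lemmas. It splits the error of the non-private estimator into five terms, compares the kernel integral operator with its random approximation, compares their effective dimensions, applies a matrix Bernstein inequality to the sample covariance, and then bounds the distance between the private and non-private estimators. Lipschitz-smooth losses take a second long argument, with fractional powers of operators and peeling. How much of this is necessary?

In this paper we replace both arguments by the following three steps.
\begin{enumerate}
\item Both algorithms minimize an empirical risk plus a quadratic penalty $J$. All the privacy noise is in $J$, which is independent of the projection and of the data.
\item Let $b$ minimize $J$ among the vectors whose predictor agrees with the target on every eigenfunction with eigenvalue at least the ridge parameter $\lambda$. Since $b$ depends on only a finite block of the projection, its error on the other eigenfunctions is controlled by a weighted chi-square variable. Its Lagrange multiplier controls the bias caused by $J$.
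\item The objective is larger on the boundary of a small neighborhood of $b$ than at $b$. By convexity, the output lies in that neighborhood.
\end{enumerate}
The non-private estimator never appears. The complete proof of the upper bounds is in Appendices~\ref{app:lemma}--\ref{app:thm}. It uses five textbook facts and no result of LPA.

The proof also gives more than \eqref{eq:lpa}. It only needs the noise to be smaller than $\lambda$, and this yields the privacy term $(n\epsilon)^{-4r/(2r+1+\gamma)}$, closing the gap between the exponents in Theorems~11 and~13 of LPA. We also keep track of logarithms. When $r=1/2$ and the response is unbounded, our bound for the squared loss contains a logarithmic truncation level. This factor is present in the proof of LPA but omitted from their statement, and we show that their algorithm cannot avoid a logarithm in this case.

Section~\ref{sec:problem} lists the assumptions, and Section~\ref{sec:alg} writes the two algorithms in a common form. Section~\ref{sec:squared} gives the upper and lower bounds for the squared loss, and Section~\ref{sec:lip} turns to Lipschitz-smooth losses. Proofs are collected in the Appendix.

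\subsection{Notation}
We write $\|\cdot\|$ for the $L^2(P_X)$ norm of a function and the operator norm of a matrix, and $\|\cdot\|_2$ for the Euclidean norm. The number $[y]_T$ is $y$ clipped to $[-T,T]$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the kernel and on the constants in the assumptions. In particular, they do not depend on $n,\epsilon,\delta,\lambda,M,T$ or the confidence level.

\subsection{Related works}
Private kernel learning goes back to \citet{chaudhuri}, who used random Fourier features, and \citet{hall}, who perturbed the learned function. The linear learners used by LPA are sufficient statistics perturbation \citep{wang18} and objective perturbation \citep{chaudhuri,kifer}. \citet{arora} used random projections to obtain dimension-free rates for private generalized linear models. We know of no proof of \eqref{eq:lpa} other than that of LPA, which adapts the operator method of \citet{rudi}. Recent non-private analyses of random features and projections also rest on operator comparisons \citep{wang26,wangwang}.

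Next, we identify the ideas that we borrow. Regression on Gaussian process features was studied by \citet{maillard}. Inverting the leading block of a Gaussian sketch, and using its independence from the remaining block, is the method of \citet{halko} for low-rank approximation. \citet{slawski} used bounds of this kind for compressed least squares, and \citet{lin} analyze Gaussian sketches under power-law spectra. Requiring the gradient of a penalty to lie in the range of an adjoint is the source condition of \citet{burger}. Step~3 is standard localization \citep{geer,bbm}, which LPA also use for Lipschitz losses, following \citet{liu}. Our contribution is to interpolate with respect to the \emph{noisy} penalty, so that one construction accounts for the projection error, the ridge bias and the privacy noise.

Our lower bound keeps the disjoint supports and the coupling of responses used by LPA, who rely on \citet{acharya}. We shorten the argument with a discrete input space and the total variation form of privacy \citep{barber}.

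\section{Problem formulation}\label{sec:problem}
This section fixes the model. Each assumption below is either that of LPA or a weaker one.

\subsection{Kernel method}
Let $(x_i,y_i)_{i\le n}$ be i.i.d.\ copies of $(X,Y)$, where $X$ takes values in a subset $\mathcal X$ of a Euclidean space. Let $k$ be a measurable kernel with $k(x,x)\le\kappa^2$ and reproducing kernel Hilbert space $\mathcal H_k$. We assume that the risk $\cE(f)=\E\, l(Y,f(X))$ has a minimizer $f_*$ over $\mathcal H_k$. The loss is either Lipschitz-smooth, or equal to $(y-u)^2$ with a light-tailed response.

\begin{assumption}[Lipschitz-smooth loss]\label{as:lip}
Each $l(y,\cdot)$ is convex and twice differentiable, with $|l(y,0)|\le c_0$, $|\partial_ul|\le c_1$ and $\partial_u^2l\le c_2$.
\end{assumption}

\begin{assumption}[Bernstein condition]\label{as:bern}
$\E[(Y-f_*(X))^p\mid X]\le\frac12p!B^{p-2}\sigma^2$ for all integers $p\ge2$.
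\end{assumption}

Let $L$ be the integral operator of $k$ on $L^2(P_X)$. Its positive eigenvalues are $\mu_1\ge\mu_2\ge\cdots$, with orthonormal eigenfunctions $\phi_j\in\mathcal H_k$.

\begin{assumption}[Capacity condition]\label{as:cap}
For some $\gamma\in[0,1]$ and $Q>0$, we have $\sum_j\mu_j/(\mu_j+\lambda)\le Q\lambda^{-\gamma}$ for all $\lambda\in(0,1]$.
\end{assumption}

\begin{assumption}[Source condition]\label{as:source}
For some $r\in[1/2,1]$, we have $f_*=L^rg$ with $\|g\|\le R$.
\end{assumption}

Assumption~\ref{as:cap} follows from the decay $\mu_j\lesssim j^{-1/\gamma}$ with $0<\gamma<1$, and holds with $\gamma=0$ in finite rank. Assumption~\ref{as:source} is automatic for $r=1/2$. It gives $|f_*|\le\kappa^{2r}R$ almost everywhere. Hence the even moments in Assumption~\ref{as:bern} and the Cauchy--Schwarz inequality yield a constant $B'$ with
\begin{equation}\label{eq:moments}
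\E[|Y|^p\mid X]\le p!\,(B')^p\qquad(p=1,2,\dots).
\end{equation}

Let $\cV$ be the closed span of the $\phi_j$ in $L^2(P_X)$. Optimality of $f_*$ gives $\E[\partial_ul(Y,f_*(X))f(X)]=0$ for $f\in\mathcal H_k$, and so for $f\in\cV$. For either loss it follows that
\begin{equation}\label{eq:smooth}
\cE(f)-\cE(f_*)\lesssim\|f-f_*\|^2\qquad(f\in\cV),
\end{equation}
and the two sides are equal for the squared loss. For Lipschitz-smooth losses the reverse inequality is assumed locally.

\begin{assumption}[Local strong convexity]\label{as:lsc}
There is $R_{\rm lsc}>0$, and for each $U>0$ a constant $c_3=c_3(U)\in(0,1]$, such that $\cE(f)-\cE(f_*)\ge\frac{c_3}2\|f-f_*\|^2$ for all $f\in\cV$ with $\|f-f_*\|\le R_{\rm lsc}$ and $\|f\|_\infty\le U$.
\end{assumption}

Assumption~7 of LPA is this inequality without the restriction $\|f\|_\infty\le U$. The restriction matters for a Lipschitz loss. The function $f_*+R_{\rm lsc}\mathbf 1_E/\sqrt{P_X(E)}$ has excess risk at most $c_1R_{\rm lsc}\sqrt{P_X(E)}$, so their version fails whenever there are sets $E$ of arbitrarily small positive mass.

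\subsection{Privacy}
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\epsilon\mathbb P(\mathcal M(D')\in E)+\delta$ for all events $E$ and all datasets $D,D'$ differing in one observation. We take $\delta\in(0,1)$ and write $\ell_\delta=\log(8/\delta)$. We analyze the algorithms of LPA without modification. Their privacy guarantees are separate statements (Theorems~1 and~2 there), which our proofs do not use.

\section{Random projection-based DP algorithms}\label{sec:alg}
In this section we describe the projection and express both algorithms through one objective.

\subsection{Random projection}
Let $h^{(1)},\dots,h^{(M)}$ be independent centered Gaussian processes with covariance $k$, taken separable and jointly measurable. The projection is $h_M(x)=M^{-1/2}(h^{(1)}(x),\dots,h^{(M)}(x))^\top$.

\begin{assumption}[Bounded paths]\label{as:gp}
Almost surely, $\sup_x|h^{(1)}(x)|<\infty$.
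\end{assumption}

Define $S:\R^M\to L^2(P_X)$ by $S\beta=\beta^\top h_M$. By the Karhunen--Lo\`eve expansion in $L^2(P_X)$,
\begin{equation}\label{eq:KL}
S\beta=\sum_j\sqrt{\mu_j}\,(g_j^\top\beta)\,\phi_j\in\cV,\qquad S^*\phi_j=\sqrt{\mu_j}\,g_j,
\end{equation}
where $g_1,g_2,\dots$ are independent $N(0,I_M/M)$ vectors.

\subsection{The algorithms and their common objective}
Put $z_i=h_M(x_i)$ and $\Delta(x)=\kappa(1+2\sqrt{x/M}+2x/M)^{1/2}$. Both algorithms return $\widetilde f=S\widetilde\beta$.

\paragraph{Algorithm 1 (squared loss).} Set
\[
s_1=\frac{4\Delta(\ell_\delta)^2\big(1+\sqrt{2\log(4/\delta)}\big)}{n\epsilon},\qquad
s_2=\frac{4T\Delta(\ell_\delta)\big(1+\sqrt{2\log(4/\delta)}\big)}{n\epsilon}.
\]
Draw $\xi\sim N(0,s_2^2I_M)$ and $W=s_1(\Xi+\Xi^\top)/2$, where $\Xi$ has independent standard normal entries. Let
\[
\widetilde\beta=\Big(\frac1n\sum_iz_iz_i^\top+W+\lambda I\Big)^{-1}\Big(\frac1n\sum_i[y_i]_Tz_i-\xi\Big).
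\]

\paragraph{Algorithm 2 (Lipschitz-smooth loss).} With $\Delta_3=\Delta(\log(4/\delta))$, set
\[
s_3=\frac{2c_1\Delta_3\sqrt{2\log(4/\delta)+\epsilon}}{n\epsilon},\qquad
\lambda_0=\max\Big\{\lambda,\frac{c_2\Delta_3^2}{n(e^{\epsilon/4}-1)}\Big\}.
\]
Draw $\xi\sim N(0,s_3^2I_M)$, and let $\widetilde\beta$ minimize $\frac1n\sum_il(y_i,\beta^\top z_i)+\frac{\lambda_0}2\|\beta\|_2^2+\xi^\top\beta$.

\medskip
If $\|W\|<\lambda$ in Algorithm~1, or $\lambda_0=\lambda$ in Algorithm~2, then $\widetilde\beta$ minimizes the strongly convex function
\begin{equation}\label{eq:F}
F(\beta)=\frac1n\sum_{i=1}^n\bar l(y_i,\beta^\top z_i)+J(\beta),\qquad
J(\beta)=\frac12\beta^\top(\lambda I+W)\beta+\xi^\top\beta.
\end{equation}
Here $\bar l(y,u)=\frac12([y]_T-u)^2$ for Algorithm~1, while $\bar l=l$ and $W=0$ for Algorithm~2.

\section{Excess risk analysis with squared loss}\label{sec:squared}
We first state the upper bound and the two results behind it, and then show that it is sharp.

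\subsection{Upper bound}

\begin{theorem}\label{thm:squared}
Suppose Assumptions~\ref{as:bern}--\ref{as:source} and~\ref{as:gp} hold. Let $\epsilon\ge n^{-1}$ and $t\in(0,e^{-1}]$, and let $T\ge1$ satisfy $\E(Y-[Y]_T)^2\le(n\epsilon)^{-2}$. There are choices of $\lambda$ and $M$ for which Algorithm~1 satisfies, with probability at least $1-t$,
\begin{equation}\label{eq:main}
\cE(\widetilde f)-\cE(f_*)\lesssim\Bigg(n^{-\frac{2r}{2r+\gamma}}+\bigg(\frac{T\ell_\delta^{3/2}}{n\epsilon}\bigg)^{\frac{4r}{2r+1+\gamma}}\Bigg)\log\frac1t.
\end{equation}
\end{theorem}

By \eqref{eq:moments}, one can always take $T\asymp\log(en\epsilon)$. A constant $T$ suffices for bounded responses.

LPA state \eqref{eq:lpa} for large $n$, with the factor $\log^2(1/t)$ and with the dependence on $\delta$ absorbed into the constant. For $r>1/2$ we have $2r+1<4r$, so \eqref{eq:main} is stronger than their statement even after accounting for $T$. For $r=1/2$ it gives their rate $n^{-1/(1+\gamma)}+(n\epsilon)^{-2/(2+\gamma)}$, with the truncation level displayed. Their proof carries this factor too, with $T\asymp\log(n/t)$ (see their Lemma~5). Proposition~\ref{prop:log} below shows that it cannot simply be deleted.

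The proof treats the noise as fixed. For a confidence parameter $\tau\ge2$ and a sufficiently large constant $K$, consider the conditions
\begin{equation}\label{eq:cond}
0<\lambda\le1/K,\qquad K\tau\lambda^{1-2r-\gamma}\le M\le n\lambda,\qquad\|W\|\le\lambda/2,\qquad\|\xi\|_2\le\lambda/2.
\end{equation}
The main step is to find a vector that predicts well and at which the penalty has a small gradient, measured in the prediction norm.

\begin{lemma}\label{lem:interp}
Suppose Assumptions~\ref{as:cap} and~\ref{as:source} hold, and fix a symmetric $W$ and a vector $\xi$ satisfying \eqref{eq:cond}. With probability at least $1-6e^{-\tau}$ over $h_M$, there are $b\in\R^M$ and $v\in L^2(P_X)$ such that
\[
\nabla J(b)=S^*v,\qquad\|b\|_2\lesssim1,\qquad\|Sb-f_*\|+\|v\|\lesssim\lambda^r.
\]
\end{lemma}

Localizing around $b$ gives the following bound, which we state for both losses.

\begin{proposition}\label{prop:fixed}
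In the setting of Lemma~\ref{lem:interp}, let Assumption~\ref{as:gp} hold. For the squared loss, suppose that Assumption~\ref{as:bern} holds and $\E(Y-[Y]_T)^2\le\lambda^2$. Otherwise, suppose that Assumptions~\ref{as:lip} and~\ref{as:lsc} hold. Then, with probability at least $1-10e^{-\tau}$, the minimizer of $F$ satisfies $\|S\widetilde\beta-f_*\|\lesssim\lambda^r$.
\end{proposition}

The rate can now be read off from \eqref{eq:cond}, ignoring logarithms. Take $M\asymp\lambda^{1-2r-\gamma}$. The condition $M\le n\lambda$ becomes $\lambda^{2r+\gamma}\gtrsim1/n$. The noise has size $\sqrt M/(n\epsilon)$, so the last two conditions become $\lambda^{2r+1+\gamma}\gtrsim(n\epsilon)^{-2}$. The excess risk is of order $\lambda^{2r}$.

\subsection{Lower bound}
As in LPA, the lower bound uses a specially constructed kernel with $\gamma\in(0,1)$. Let $\mathcal X=\{1,2,\dots\}$ and
\begin{equation}\label{eq:example}
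k(i,j)=\frac{\mathbf 1\{i=j\}}{\log(ej)},\qquad P_X(\{j\})=p_j=c_\gamma\,j^{-1/\gamma}\log(ej),
\end{equation}
where $c_\gamma$ normalizes the total mass. Then $\mu_j=c_\gamma j^{-1/\gamma}$. Assumption~\ref{as:gp} holds by the Gaussian tail bound and the Borel--Cantelli lemma.

\begin{theorem}\label{thm:lower}
In the model \eqref{eq:example}, let $\delta\lesssim1/n$ and $\nu=n\epsilon+2$. For every $(\epsilon,\delta)$-DP algorithm there is a distribution with $Y\in\{\pm1\}$, satisfying Assumption~\ref{as:source}, under which
\[
\cE(\widetilde f)-\cE(f_*)\gtrsim n^{-\frac{2r}{2r+\gamma}}+(\nu^2\log\nu)^{-\frac{2r}{2r+1+\gamma}}
\]
with probability at least $1/8$, and hence also in expectation.
\end{theorem}

This recovers Theorems~4 and~13 of LPA, with a logarithm in place of their arbitrarily small loss in the exponent. Both exponents in \eqref{eq:main} are therefore optimal. The same example shows that truncation has a real cost.

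\begin{proposition}\label{prop:log}
In the model \eqref{eq:example}, let $r=1/2$ and $\epsilon=n^{-1/2}$. There are constants $B,\sigma,R$ with the following property. For all large $n$ and every choice of $\delta,T,\lambda,M$, some distribution satisfying Assumptions~\ref{as:bern} and~\ref{as:source} gives Algorithm~1 an excess risk $\gtrsim(\log n/n)^{1/(2+\gamma)}$ with probability at least $1/8$.
\end{proposition}

Here \eqref{eq:lpa} is of order $n^{-1/(2+\gamma)}$. As a guarantee uniform over the Bernstein class, Theorem~3 of LPA must therefore be read up to a logarithmic factor.

\section{Excess risk analysis with Lipschitz-smooth loss}\label{sec:lip}
Proposition~\ref{prop:fixed} already covers objective perturbation, where no truncation is needed.

\begin{theorem}\label{thm:lip}
Suppose Assumptions~\ref{as:lip} and~\ref{as:cap}--\ref{as:gp} hold. For $\epsilon\ge n^{-1}$ and $t\in(0,e^{-1}]$, there are choices of $\lambda$ and $M$ for which Algorithm~2 satisfies \eqref{eq:main} with $T=1$, with probability at least $1-t$.
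\end{theorem}

Taking $t=n^{-c}$ gives Theorem~14 of LPA, with $\log n$ in place of $\log^2n$ and a better privacy exponent for $r>1/2$. The exponents are again optimal: Appendix~\ref{app:lower} shows that Theorem~\ref{thm:lower} also holds for a loss satisfying Assumptions~\ref{as:lip} and~\ref{as:lsc}.

\section{Discussion}
We have derived the optimal rates for both algorithms from one fact: a perturbation of the penalty that is smaller than $\lambda$, and independent of the projection and the data, preserves the error bound $\lambda^r$. The distribution of the noise is used only to bound its norm.

The optimality obtained here is in the worst case over kernels and holds up to logarithmic factors, whose exact powers we have not determined. LPA also ask whether the faster rates available under an embedding property can be attained without knowing $P_X$. Our results settle only the case in which no such property is assumed.

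\appendix
\section{Proofs}
We use the following standard facts. Below, $\rho_1,\dots,\rho_n$ are independent uniform signs.

\begin{itemize}
\item[(F1)] \emph{Chi-square tails} \citep[Lemma~1]{laurent}. Let $Z_i$ be independent standard normal variables and let $a_i\ge0$ be summable. With probability at least $1-2e^{-x}$, we have $|\sum_ia_i(Z_i^2-1)|\le2\|a\|_2\sqrt x+2\|a\|_\infty x$. For $x\ge1$ this implies $\sum_ia_iZ_i^2\le5x\sum_ia_i$.

\item[(F2)] \emph{Nets} \citep[Lemmas~5.2 and~5.4]{vershynin}. There is a set of at most $9^m$ unit vectors $u\in\R^m$ such that $\|D\|\le2\max_u|u^\top Du|$ for every symmetric $m\times m$ matrix $D$.

\item[(F3)] \emph{Gaussian integrability} \citep{fernique}. A separable centered Gaussian process $h$ with almost surely bounded paths satisfies $\E\exp(c\sup_xh(x)^2)\le2$ for some $c>0$.

\item[(F4)] \emph{Symmetrization and contraction} \citep[Lemma~6.3 and Theorem~4.12]{lt}. Let $(\varphi_i,\zeta_i,z_i)$ be i.i.d., where $z_i\in\R^M$ and $\varphi_i:\R\to\R$ is $\zeta_i$-Lipschitz with $\varphi_i(0)=0$. For compact $\cK\subset\R^M$ and $p\ge1$,
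\[
\E\sup_{d\in\cK}\Big|\sum_i\big(\varphi_i(d^\top z_i)-\E\varphi_i(d^\top z_i)\big)\Big|^p\le4^p\,\E\sup_{d\in\cK}\Big|\sum_i\rho_i\zeta_i\,d^\top z_i\Big|^p.
\]

\item[(F5)] \emph{Vector Bernstein inequality} \citep[Theorem~3.3.4, after integrating the tail]{yurinsky}. Let $w_i$ be i.i.d.\ centered vectors with $\E\|w_i\|_2^q\le q!\,\sigma_0^2B_0^{q-2}$ for all integers $q\ge2$. For $p\ge1$, we have $(\E\|\frac1n\sum_iw_i\|_2^p)^{1/p}\lesssim\sigma_0\sqrt{p/n}+B_0p/n$, with an absolute constant.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:interp}}\label{app:lemma}
Let $m$ be the number of eigenvalues $\mu_j\ge\lambda$. Assumption~\ref{as:cap} and \eqref{eq:cond} give
\begin{equation}\label{eq:head}
m+\frac1\lambda\sum_{j>m}\mu_j\le2Q\lambda^{-\gamma},\qquad
\eta\coloneqq\sqrt{\frac{\tau\lambda^{-\gamma}}M}\le\frac{\lambda^{r-1/2}}{\sqrt K}\le\frac1{\sqrt K}.
\end{equation}
Write $f_*=\sum_j\sqrt{\mu_j}\theta_j\phi_j$ and $\theta=(\theta_1,\dots,\theta_m)^\top$. The source condition gives $\sum_j\mu_j^{1-2r}\theta_j^2\le R^2$. Since $1/2\le r\le1$ and $\mu_j\le\kappa^2$,
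\begin{equation}\label{eq:theta}
\|\theta\|_2\lesssim1,\qquad\lambda^2\sum_{j\le m}\frac{\theta_j^2}{\mu_j}+\sum_{j>m}\mu_j\theta_j^2\le R^2\lambda^{2r}.
\end{equation}

The matrix $\Gamma=\lambda(\lambda I+W)^{-1}$ has eigenvalues in $[2/3,2]$; let $c$ be their average. The minimizer $\beta_0=-\Gamma\xi/\lambda$ of $J$ has norm at most $1$, and $\nabla J(\beta)=\lambda\Gamma^{-1}(\beta-\beta_0)$. Let $G$ be the $m\times M$ matrix with rows $g_1^\top,\dots,g_m^\top$. With probability at least $1-4e^{-\tau}$,
\begin{equation}\label{eq:G}
\|G\Gamma G^\top-cI\|\lesssim\eta,\qquad\|G\beta_0\|_2\lesssim\eta.
\end{equation}
Indeed, for a unit vector $u$, the variable $u^\top G\Gamma G^\top u$ is a weighted chi-square whose $M$ weights are at most $2/M$ and sum to $c$. The first bound follows from (F1) with $x=\tau+m\log9$ and from (F2). The second is (F1) with $m$ weights of size at most $1/M$.

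For large $K$, \eqref{eq:G} implies $G\Gamma G^\top\succeq I/2$. Define
\[
a=(G\Gamma G^\top)^{-1}(\theta-G\beta_0),\qquad b=\beta_0+\Gamma G^\top a,\qquad v=\lambda\sum_{j\le m}\frac{a_j}{\sqrt{\mu_j}}\phi_j,
\]
with $b=\beta_0$ and $v=0$ if $m=0$. Then $Gb=\theta$, and $\nabla J(b)=\lambda G^\top a=S^*v$ by \eqref{eq:KL}. Thus $b$ minimizes $J$ subject to $G\beta=\theta$.

We have $\|a\|_2\lesssim1$ and $\|b-\beta_0\|_2^2\le2a^\top G\Gamma G^\top a\lesssim1$, so $\|b\|_2\lesssim1$. Moreover, $ca-\theta=(cI-G\Gamma G^\top)a-G\beta_0$ has norm $\lesssim\eta$. Since $\mu_j\ge\lambda$ for $j\le m$, \eqref{eq:theta} gives
\[
c\|v\|\le\lambda\Big(\sum_{j\le m}\frac{\theta_j^2}{\mu_j}\Big)^{1/2}+\sqrt\lambda\,\|ca-\theta\|_2\lesssim\lambda^r+\sqrt\lambda\,\eta\lesssim\lambda^r.
\]

Finally, $Gb=\theta$ implies $Sb-f_*=\sum_{j>m}\sqrt{\mu_j}(g_j^\top b-\theta_j)\phi_j$. The vector $b$ is a function of $G$. Given $G$, the variables $g_j^\top b$ for $j>m$ are therefore independent $N(0,\|b\|_2^2/M)$. By (F1), outside an event of probability $2e^{-\tau}$,
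\[
\|Sb-f_*\|^2\le\frac{10\tau\|b\|_2^2}M\sum_{j>m}\mu_j+2\sum_{j>m}\mu_j\theta_j^2\lesssim\lambda\eta^2+\lambda^{2r}\lesssim\lambda^{2r}.
\]
None of the implied constants depends on $K$. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:prop}
Put $A=S^*S+\lambda I$, so that $d^\top Ad=\|Sd\|^2+\lambda\|d\|_2^2$. Note that $M\ge K\tau$.

\paragraph{The features.} With probability at least $1-3e^{-\tau}$, for a constant $H$,
\begin{equation}\label{eq:features}
\sup_x\|h_M(x)\|_2\le H,\qquad\E_X\|A^{-1/2}h_M(X)\|_2^2=\tr(A^{-1}S^*S)\lesssim\lambda^{-\gamma}.
\end{equation}
For the first bound, (F3) and Markov's inequality show that $c\sum_i\sup_xh^{(i)}(x)^2$ exceeds $2M$ with probability at most $2^Me^{-2M}\le e^{-\tau}$. For the second, the first $m$ terms of $S^*S=\sum_j\mu_jg_jg_j^\top$ form a matrix of rank at most $m$ that is dominated by $A$. Hence
\[
\tr(A^{-1}S^*S)\le m+\frac1\lambda\sum_{j>m}\mu_j\|g_j\|_2^2\le m+\frac5\lambda\sum_{j>m}\mu_j\lesssim\lambda^{-\gamma}.
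\]
The middle inequality is (F1) with $x=\tau\le M$ and each weight $\mu_j/M$ repeated $M$ times.

Fix $h_M$ satisfying \eqref{eq:features} and the conclusion of Lemma~\ref{lem:interp}. Consider the compact convex neighborhood of the origin
\[
\cK=\{d\in\R^M:\ \|d\|_2\le K_1,\ \|A^{1/2}d\|_2\le K_2\lambda^r\}.
\]
We will choose the constants in the order $K_1$, $K_2$, $K$. For $d\in\cK$, the function $S(b+d)$ is bounded by $H(\|b\|_2+K_1)\le U$, where the constant $U$ is determined by $K_1$. Its distance from $f_*$ is $\lesssim(1+K_2)\lambda^r$. As $\lambda\le1/K$, Assumption~\ref{as:lsc} applies to it in the Lipschitz case once $K$ is large.

\paragraph{The sampling error.} Let $\bar\cE$ and $\bar\cE_n$ be the population and empirical risks of $\bar l$, and set
\[
Z=\sup_{d\in\cK}\big|(\bar\cE_n-\bar\cE)(Sb+Sd)-(\bar\cE_n-\bar\cE)(Sb)\big|.
\]
The function $\varphi_i(u)=\bar l(y_i,[b^\top z_i+u]_U)-\bar l(y_i,b^\top z_i)$ is $\zeta_i$-Lipschitz, with $\zeta_i=|y_i|+U$ for the squared loss and $\zeta_i=c_1$ otherwise. By \eqref{eq:moments} and \eqref{eq:features}, the vectors $w_i=\rho_i\zeta_iA^{-1/2}z_i$ satisfy
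\[
\E\|w_i\|_2^q\le q!\,C_U^q\,\lambda^{-\gamma}\lambda^{-(q-2)/2}\qquad(q\ge2),
\]
where $C_U$ is a constant depending on $U$. Applying (F4), Cauchy--Schwarz and (F5),
\[
(\E Z^\tau)^{1/\tau}\le4K_2\lambda^r\Big(\E\Big\|\frac1n\sum_iw_i\Big\|_2^\tau\Big)^{1/\tau}\lesssim C_UK_2\lambda^r\bigg(\sqrt{\frac{\tau\lambda^{-\gamma}}n}+\frac\tau{n\sqrt\lambda}\bigg).
\]
Since $n\ge M/\lambda$, each term in the last bracket is at most $\sqrt\lambda\,\eta\le\lambda^r/\sqrt K$. For large $K$, Markov's inequality gives $Z\le\lambda^{2r}$ with probability at least $1-e^{-\tau}$. We work on this event.

\paragraph{Localization.} For $f=S(b+d)$ with $d\in\cK$,
\begin{equation}\label{eq:curv}
\frac{c_3}2\|f-f_*\|^2-\lambda^2\le\bar\cE(f)-\bar\cE(f_*)\lesssim\|f-f_*\|^2+\lambda^2.
\end{equation}
For a Lipschitz-smooth loss, this follows from Assumption~\ref{as:lsc} and \eqref{eq:smooth}. For the squared loss it holds with $c_3=1/2$, because the middle expression equals $\frac12\|f-f_*\|^2+\E[(Y-[Y]_T)(f-f_*)(X)]$, and the last term is at most $\frac14\|f-f_*\|^2+\lambda^2$ in absolute value.

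We also have $\|f-f_*\|^2\ge\frac12\|Sd\|^2-\|Sb-f_*\|^2$ and $J(b+d)-J(b)\ge\nabla J(b)^\top d+\frac\lambda4\|d\|_2^2$. Lemma~\ref{lem:interp} bounds the linear term in two ways: $\|\nabla J(b)\|_2\lesssim\lambda$, and $|\nabla J(b)^\top d|=|\langle v,Sd\rangle|\lesssim\lambda^r\|Sd\|$. Combine these with $Z\le\lambda^{2r}$, the lower bound in \eqref{eq:curv} at $S(b+d)$, and the upper bound at $Sb$. For all $d\in\cK$ we get
\[
F(b+d)-F(b)\ge\frac{c_3}4\|Sd\|^2+\frac\lambda4\|d\|_2^2-C\lambda^{2r}-C\min\{\lambda\|d\|_2,\ \lambda^r\|Sd\|\},
\]
where $C\ge1$ does not depend on $K_1$, $K_2$, $K$ or $c_3\in(0,1]$.

Choose $K_1=10C$, which fixes $U$ and $c_3$, and then $K_2=10C/c_3$. If $\|d\|_2=K_1$, the right side is at least $\lambda(K_1^2/4-C-CK_1)>0$. If $\|A^{1/2}d\|_2=K_2\lambda^r$, it is at least $\lambda^{2r}(c_3K_2^2/4-C-CK_2)>0$. So $F>F(b)$ on the boundary of $b+\cK$, and convexity forces $\widetilde\beta\in b+\cK$. Therefore $\|S\widetilde\beta-f_*\|\le K_2\lambda^r+\|Sb-f_*\|\lesssim\lambda^r$. \qed

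\subsection{Proof of Theorems~\ref{thm:squared} and~\ref{thm:lip}}\label{app:thm}
Let $\tau=\log(14/t)\asymp\log(1/t)$ and $s=T\ell_\delta^{3/2}/(n\epsilon)$, with $T=1$ for Algorithm~2. Choose
\[
\lambda=2K\max\Big\{(\tau/n)^{\frac1{2r+\gamma}},\ (\tau s^2)^{\frac1{2r+1+\gamma}}\Big\},\qquad M=\lceil K\tau\lambda^{1-2r-\gamma}\rceil.
\]
Then $\lambda^{2r}$ is at most a constant times the right side of \eqref{eq:main}.

Suppose that $\lambda\le1/K$. Then $K\tau\le M\le2K\tau\lambda^{1-2r-\gamma}$, and the choice of $\lambda$ gives $M\le n\lambda$ and $s^2M\le\lambda^2/K$. In particular,
\[
(s+1/n)\sqrt M\le2\lambda/\sqrt K.
\]
Since $\Delta(x)^2\le5\kappa^2x$ for $x\ge1$, we have $s_1,s_2\lesssim s$ and $s_3\lesssim(\ell_\delta+\epsilon)/(n\epsilon)\le s+1/n$. In Algorithm~1, $u^\top Wu\sim N(0,s_1^2)$ for each unit vector $u$. So (F1) and (F2) give, for either algorithm and with probability at least $1-4e^{-\tau}$,
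\[
\|W\|+\|\xi\|_2\lesssim(s+1/n)\sqrt M.
\]
Thus \eqref{eq:cond} holds for large $K$. Also $(n\epsilon)^{-1}\le s\le\lambda/\sqrt K$. This gives $\E(Y-[Y]_T)^2\le\lambda^2$ for Algorithm~1. It gives $\lambda_0=\lambda$ for Algorithm~2, because $c_2\Delta_3^2/(n(e^{\epsilon/4}-1))\lesssim s$.

The pair $(W,\xi)$ is independent of $h_M$ and of the data, so we may condition on it. Proposition~\ref{prop:fixed} and \eqref{eq:smooth} give an excess risk $\lesssim\lambda^{2r}$, with total failure probability at most $14e^{-\tau}=t$.

If instead $\lambda>1/K$, the right side of \eqref{eq:main} is $\gtrsim1$, and by \eqref{eq:smooth} it suffices to have $\|\widetilde f\|\le1$. Take $M=1$ and increase $\lambda$. Once $\|W\|\le\lambda/2$ and $\lambda_0=\lambda$, strong convexity gives $|\widetilde\beta|\le2|F'(0)|/\lambda\lesssim(T\sup_x|h^{(1)}(x)|+|\xi|)/\lambda$. Hence $\|\widetilde f\|\le1$ with probability at least $1-t$ for a sufficiently large $\lambda$. \qed

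\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Call an algorithm \emph{$\alpha$-stable} if, on datasets with responses in $\{\pm1\}$, flipping one response changes its output law by at most $\alpha$ in total variation. An $(\epsilon,\delta)$-DP algorithm is $(\epsilon+\delta)$-stable, since $1-e^{-\epsilon}\le\epsilon$. It therefore suffices to prove the bound for $\alpha$-stable algorithms, with $\nu=n\alpha+2$.

Fix $m\ge1$ and let $I=\{m+1,\dots,2m\}$. On $I$ we have $p_j\asymp p_m$ and $\mu_j\asymp\mu_m$. For $\omega\in\{\pm1\}^I$, let $Y\in\{\pm1\}$ have conditional mean $f_\omega(j)=a\omega_j$ on $I$ and $0$ elsewhere, where $a^2=c\mu_m^{2r}/(mp_m)$. For a small constant $c$ we have $a\le1/2$ and $\|L^{-r}f_\omega\|^2=a^2\sum_{j\in I}p_j\mu_j^{-2r}\le R^2$.

Suppose that $\omega$ and $\omega'$ differ only at $j$. The Kullback--Leibler divergence between the two samples is $np_ja\log\frac{1+a}{1-a}\le4np_ja^2$. The samples can also be coupled to have the same inputs and, in expectation, $np_ja$ different responses. By Pinsker's inequality and stability, the squared total variation distance between the output laws is at most
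\[
\min\{2np_ja^2,\ (\alpha np_ja)^2\}\lesssim\min\Big\{nm^{-\frac{2r+\gamma}\gamma},\ \nu^2m^{-\frac{2r+1+\gamma}\gamma}\log(em)\Big\}.
\]
This is at most $1/4$ for $m=\lceil C\min\{n^{\gamma/(2r+\gamma)},(\nu^2\log\nu)^{\gamma/(2r+1+\gamma)}\}\rceil$ with $C$ large.

Now draw $\omega$ uniformly. For each $j\in I$, the event $\omega_j\widetilde f(j)\le0$ has probability at least $1/4$. So, with probability at least $1/8$, at least $m/8$ of these events occur, and the same holds for some fixed $\omega$. In that case
\[
\cE(\widetilde f)-\cE(f_\omega)\ge\|[\widetilde f]_1-f_\omega\|^2\gtrsim mp_ma^2\asymp m^{-2r/\gamma},
\]
which is the claimed bound. \qed

\medskip
For the Lipschitz-smooth version, take $l(y,u)=\psi(u-[y]_1)$. Here $\psi$ is even, convex and twice differentiable, has bounded first and second derivatives, and equals $x^2$ on $[-2,2]$. Clipping a predictor to $[-1,1]$ does not increase this loss and turns it into the squared loss. Hence $\cE(f)-\cE(f_\omega)\ge\|[f]_1-f_\omega\|^2$, and the proof above applies. Assumption~\ref{as:lsc} holds because $|[f]_1-f_\omega|\ge|f-f_\omega|/(2U+1)$ when $|f|\le U$.

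\subsection{Proof of Proposition~\ref{prop:log}}
Let $T_0=\frac18\log n$, and suppose first that $T\le T_0$. Set $Y=0$ when $X\ne1$. When $X=1$, let $Y$ be either a standard exponential variable or its minimum with $T_0$. Both distributions satisfy the assumptions with fixed constants, and their truncated data have the same law. Their targets differ by $e^{-T_0}=n^{-1/8}$ at the point $1$. Under one of them the excess risk is therefore $\gtrsim n^{-1/4}$ with probability at least $1/2$. This is enough, since $1/4<1/(2+\gamma)$.

Now suppose that $T>T_0$. Flipping a response in $\{\pm1\}$ moves $\frac1n\sum_i[y_i]_Tz_i$ by at most $2\|z_i\|_2/n$, and $\E\|z_i\|_2\le\kappa=1$. The total variation distance between $N(u,s_2^2I)$ and $N(u',s_2^2I)$ is at most $\|u-u'\|_2/(2s_2)$, and $s_2\ge4T/(n\epsilon)$. Algorithm~1 is thus $\alpha$-stable with $\alpha=2\epsilon/\log n$. Appendix~\ref{app:lower} applies with $\nu\asymp\sqrt n/\log n$, for which $\nu^2\log\nu\asymp n/\log n$. \qed

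\end{document}
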